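\documentclass[12pt,a4paper]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}

\title{Mediated Persuasion with Three States\\ and the Projective Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender persuades a receiver through a chain of $n$ mediators, each of whom garbles her input only when this is strictly profitable. Arieli, Babichenko, and Sandomirskiy describe the sender's value by a recursion with one step per mediator. We show that the logical complexity of this description cannot be lowered. For $n\ge2$ and at least three states, a bounded function on a compact set of full-support priors is the value for some continuous utilities if and only if its strict superlevel sets belong to the projective class $\bS^1_{n-1}$. Thus two mediators generate every bounded Borel function, and each further mediator generates new functions. With three mediators, Lebesgue measurability of all value functions is independent of ZFC. With four, so is the value at the uniform prior in a problem with computable utilities. Without the tie-breaking rule, the hierarchy collapses to the upper semicontinuous functions.
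\end{abstract}

\section{Introduction}

Much of the theory of Bayesian persuasion rests on the shape of one object, the sender's value as a function of the prior. Under direct communication this function is the concavification of her indirect utility (Aumann and Maschler~\cite{AM}; Kamenica and Gentzkow~\cite{KG}). Arieli, Babichenko, and Sandomirskiy~\cite{ABS} study what becomes of this formula when the signal must pass through strategic mediators,
$$S\to M_1\to\ldots\to M_n\to R,$$
who commit in turn to garblings and who forward their input unchanged whenever that is a best reply.

For one mediator, they obtain a concavification under an explicit closed constraint on the posteriors. For longer chains, the constraint is recursive. An experiment passes $M_i$ if it passes her successors and she prefers no garbling of it that also passes them. Every mediator thus adds a quantifier over experiments. One may hope that the quantifiers can be eliminated, as they are for one mediator. Payoffs are linear in the distribution of posteriors, all mediators have the same kind of move, and beliefs lie in a fixed finite-dimensional simplex.

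We show that they cannot, by finding all the value functions of the model. Recall that analytic sets, which form the class $\bS^1_1$, are projections of Borel sets, and that $\bS^1_{m+1}$ sets are projections of complements of $\bS^1_m$ sets. Fix at least three states, $n\ge2$ mediators, and a compact set $P$ of full-support priors. Our main result (Theorem~\ref{th:main}) is that a bounded function $F\colon P\to\R$ is the sender's equilibrium payoff for some continuous utilities if and only if
$$\{p\in P: F(p)>c\}\in\bS^1_{n-1}\qquad\text{for every } c\in\R.$$
The ``only if'' part counts the quantifiers in the recursion. The ``if'' part is the matching lower bound. In the problems that we construct for it, equilibria exist and the sender needs no more signals than there are states.

With two mediators, nothing is left of the shape of a concavification: the value on $P$ can be any bounded Borel function, and it need not be Borel. With three, it need not be a concavification under any Borel constraint, and the usual axioms of set theory (ZFC) do not decide whether it is always Lebesgue measurable. With four, the difficulty appears at a single prior. We give a three-state problem with computable continuous utilities in which the sender gets $0$ if every real number is constructible and $1$ otherwise (Theorem~\ref{th:four}).

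The construction also corrects a claim in~\cite{ABS}. With two mediators and continuous utilities, the constraint set need not be closed and an equilibrium need not exist (Example~\ref{ex:none}). The recursive formula remains valid whenever an equilibrium exists.

These are worst-case results about exact equilibria, and they use exact indifferences. The tie-breaking rule, introduced in~\cite{ABS} to exclude threats by indifferent mediators, is essential for the hierarchy. If the rule is dropped and the sender selects the equilibrium, the value functions on $P$ are exactly the bounded upper semicontinuous ones, for every $n\ge2$ (Theorem~\ref{th:unrefined}). We leave the case of two states open.

\subsection{Related work}

\paragraph{Mediated persuasion.} The model and the recursion come from~\cite{ABS}, whose one-mediator analysis is close to that of Lipnowski et al.~\cite{LMW}. Mahzoon~\cite{Mah} independently derives a similar recursion for finitely many actions, also breaking ties in favor of more information. Li and Norman~\cite{LN} obtain a related one for senders who add information. Our use of the last mediator to restrict the supports available to her predecessors develops Example~4.3 of~\cite{ABS}. We know of no earlier description of the possible value functions.

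\paragraph{Multilevel optimization.} The principle that each level of a hierarchy can simulate a quantifier goes back to Jeroslow~\cite{Jer}, who related multilevel linear programs to the polynomial hierarchy; see Sugishita and Carvalho~\cite{SC} for recent work. Closest in spirit to our theorem, Bolte et al.~\cite{BLPV} represent lower semicontinuous functions as values of smooth bilevel programs, and they note that bilevel problems can even involve non-Borel sets. In such programs each player has her own variables, and the objectives or constraints can be designed freely. Here the feasible moves are fixed by the Blackwell order, the objectives are linear, and the number of states does not grow with the number of players. Most of our proof deals with these restrictions.

\paragraph{Measurability of values.} Functions with analytic superlevel sets are familiar from dynamic programming (Blackwell et al.~\cite{BFO}). Maitra et al.~\cite{MPS} show that measurability of the optimal return in all Borel gambling problems with negative utility is equivalent to measurability of all $\bS^1_2$ sets, and Corollary~\ref{cor:meas} has the same form. Prikry and Sudderth~\cite{PS} study measurability of the value of parametrized zero-sum games. Those models have measurable primitives, while ours has finitely many states and continuous utilities. For an independence result in learning theory, see Ben-David et al.~\cite{BD}.

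\section{Model}

The set of states $\Omega$ is finite, $\Delta=\Delta(\Omega)$ is the set of beliefs, and $p\in\Delta$ is the prior. The sender publicly commits to an experiment. Then $M_1,\ldots,M_n$, in this order, publicly commit to garblings of the signals they will receive. The receiver's action is a fixed function of her posterior, so preferences are given by indirect utilities $v_S,v_1,\ldots,v_n\colon\Delta\to\R$. If the receiver's posterior has distribution $\mu$, the sender gets $\E_\mu[v_S]$ and $M_i$ gets $\E_\mu[v_i]$.

A \emph{problem} is a list of indirect utilities in which $v_1,\ldots,v_n$ are continuous and $v_S$ is bounded and upper semicontinuous, as in Assumption~2.1 of~\cite{ABS}. The problem is \emph{continuous} if $v_S$ is continuous too. Every such list arises from a receiver who reports her belief under the quadratic scoring rule. Except in Section~\ref{sec:tie} and Appendix~\ref{app:tie}, an \emph{equilibrium} is a subgame perfect equilibrium in which, after every history, a mediator forwards her signal unchanged if doing so is a best reply \cite[Definition~A.2]{ABS}.

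The space $\Delta(\Delta)$ is compact and metrizable in the weak topology. Write $\nu\preceq\mu$ if $\nu$ is a mean-preserving contraction of $\mu$; this is a closed relation. By Blackwell's theorem, a mediator whose belief has distribution $\mu$ can induce exactly the distributions $\nu\preceq\mu$ \cite[Appendix~B]{ABS}. We call $\delta_p$ \emph{silence}. The recursion of~\cite{ABS} starts from $\M_{n+1}=\Delta(\Delta)$ and sets
\begin{equation}\label{eq:rec}
\M_i=\big\{\mu\in\M_{i+1}:\ \E_\mu[v_i]\ge\E_\nu[v_i]\text{ for all }\nu\in\M_{i+1}\text{ with }\nu\preceq\mu\big\}.
\end{equation}
Every $\M_i$ contains all point masses. For $\M\subset\Delta(\Delta)$, let $\M(p)$ consist of the members of $\M$ with mean $p$, and let $\cav_\M[v](p)=\sup\{\E_\mu[v]:\mu\in\M(p)\}$. The \emph{value function} is
$$V=\cav_{\M_1}[v_S].$$
Every equilibrium at the prior $p$ gives the sender $V(p)$; see Lemma~\ref{lm:eq}.

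\subsection{Projective sets}\label{sec:proj}

Let $\Can=\{0,1\}^{\{1,2,\ldots\}}$ be the Cantor space. It is convenient to write $\bP^1_0$ for the class of $G_\delta$ sets, that is, countable intersections of open sets. For $m\ge0$, a subset of a compact metric space $Q$ is $\bS^1_{m+1}$ if it is the projection of a $\bP^1_m$ subset of $Q\times\Can$. It is $\bP^1_{m+1}$ if its complement is $\bS^1_{m+1}$. This agrees with the usual definition of the projective classes.

We use the following facts from Kechris~\cite[Sections 4, 14, 21, 37]{Kec}. Every nonempty compact metric space is a continuous image of $\Can$. For $m\ge1$, the classes $\bS^1_m$ and $\bP^1_m$ contain the Borel sets and all classes of lower index. They are closed under countable unions, countable intersections, and continuous preimages, and $\bS^1_m$ is closed under continuous images. Every uncountable compact metric space has a $\bS^1_m$ subset that is not $\bP^1_m$. Sets in $\bS^1_1$ are Lebesgue measurable.

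A real function $F$ is \emph{upper $\bS^1_m$} if $\{F>c\}$ is $\bS^1_m$ for every $c\in\R$. For $m=1$ these are the upper semianalytic functions. All statements of independence assume that ZFC is consistent.

\section{Characterization of Value Functions}

\begin{theorem}\label{th:main}
Let $|\Omega|\ge3$ and $n\ge2$, and let $P$ be a nonempty compact set of full-support priors. For a bounded function $F\colon P\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is upper $\bS^1_{n-1}$.
\item[(ii)] $F$ is the restriction to $P$ of the value function of a problem with $n$ mediators.
\item[(iii)] There is a continuous problem with $n$ mediators such that, at every $p\in P$, all equilibria give the sender $F(p)$, and there is an equilibrium in which she uses at most $|\Omega|$ signals and no mediator garbles on the path.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:basic}--\ref{app:main}. The idea for three states is as follows. An experiment with three affinely independent posteriors is a triangle around the prior, and the Blackwell order on such experiments is inclusion of triangles. We build $n$ levels of triangles. Those of level $k$ are indexed by tuples $(z_1,\ldots,z_k)\in\Can^k$, and each triangle of level $k+1$ lies in exactly one triangle of level $k$, its parent. A triangle may lie in many triangles two levels above it. This does no harm, and it allows any number of levels to fit in the plane.

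The last mediator enforces this menu. Her utility has small hills just outside the edges of the triangles. If an experiment combines vertices of different triangles of one level, one of its edges runs over a hill, and she garbles it.

Each other mediator $M_i$ forwards the triangles of levels $1,\ldots,i-1$. She is indifferent between level $i$ and silence, and she earns a bonus at level $i+1$. Hence she forwards a triangle of level $i$ exactly when no child with a positive bonus gets past her successors. This is one negated existential quantifier. Finally, a scoring rule built into the mediators' utilities makes each triangle usable at only one prior, so that the value can be set separately at every prior.

\subsection{Two mediators}

With one mediator, $\M_1$ is closed (Lemma~\ref{lm:closed}), so $V$ is upper semicontinuous. A second mediator removes this regularity.

\begin{corollary}
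Let $|\Omega|\ge3$ and let $P$ be a nonempty compact set of full-support priors. Every bounded Borel function on $P$ is the sender's equilibrium payoff in a continuous problem with two mediators. If $P$ is uncountable, so is some non-Borel function.
\end{corollary}

For instance, the sender may get $1$ at the rational priors in $P$ and $0$ at the others. In particular, $\M_1$ need not be closed. Closedness is asserted after Theorem~4.2 of~\cite{ABS} and is used there to prove the existence statement of Theorem~D.1. That statement fails.

\begin{example}[Continuous utilities do not guarantee an equilibrium]\label{ex:none}
Apply Theorem~\ref{th:general} with three states, $n=2$, $P=\{p\}$, $\theta(z)=\sum_m2^{-m}z(m)$, and $Y=\Can\setminus\{(1,1,\ldots)\}$. The sender's payoffs on $\M_1(p)$ form the interval $[0,1)$. By Lemma~\ref{lm:eq}, there is no equilibrium at $p$.
\end{example}

\subsection{More than two mediators}

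Long chains cannot in general be replaced by shorter ones, and the recursion cannot be replaced by a Borel condition on experiments.

\begin{corollary}\label{cor:strict}
For every $n\ge2$, there is a continuous three-state problem with $n$ mediators whose value function is not the value function of any problem with fewer mediators. If $n\ge3$, it also differs from $\cav_\M[v]$ for every Borel set $\M\subset\Delta(\Delta)$ and every bounded Borel function $v$.
\end{corollary}

\begin{proof}
Take $P$ uncountable and let $F$ be the indicator of a set that is $\bS^1_{n-1}$ but not $\bP^1_{n-1}$. This set is neither Borel nor $\bS^1_m$ for any $m<n-1$, which gives the first claim. For the second, $\{\cav_\M[v]>c\}$ is the image of a Borel set under the mean map, so it is $\bS^1_1$.
\end{proof}

With at most two mediators, the value function is Lebesgue measurable, so it can be averaged over priors. Three mediators are different.

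\begin{corollary}\label{cor:meas}
The statement that all continuous problems with three states and three mediators have Lebesgue measurable value functions is equivalent to the statement that all $\bS^1_2$ sets of reals are Lebesgue measurable. It is therefore independent of ZFC.
\end{corollary}

\begin{proof}
A triangle with normalized Lebesgue measure is Borel isomorphic to $[0,1]$ by a measure-preserving map, and Borel isomorphisms preserve $\bS^1_2$. One implication now follows from Lemma~\ref{lm:upper}. For the other, apply Theorem~\ref{th:main} to indicators of subsets of a triangle $P$. Measurability of all $\bS^1_2$ sets fails under the axiom of constructibility and holds under Martin's axiom with the negation of the continuum hypothesis \cite[Chapters 25--26]{Jec}.
\end{proof}

With one more mediator, a single payoff can depend on the axioms. We call a utility \emph{computable} if an algorithm approximates it uniformly to any requested precision.

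\begin{theorem}\label{th:four}
\begin{enumerate}
\item[(a)] There is a problem with three states, four mediators, and computable continuous utilities for which ZFC proves the following. At the uniform prior an equilibrium exists, and the sender's payoff is $0$ if every real is constructible and $1$ otherwise.
\item[(b)] In a continuous problem with at most three mediators, the value at a given prior is the same in every forcing extension.
\end{enumerate}
\end{theorem}

In (b), a continuous utility is identified with its restriction to rational beliefs. The proof is in Appendix~\ref{app:four}. The payoff in (a) is $0$ in G\"odel's constructible universe and becomes $1$ after a Cohen real is added. The two universes agree on all arithmetic statements, including which algorithms halt. They differ in which experiments exist. By (b), four is the least number of mediators for which this can happen.

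\section{The Role of Tie-Breaking}\label{sec:tie}

Now allow all subgame perfect equilibria, keeping the receiver's rule fixed. Let $V^*(p)$ be the sender's best payoff among them. An indifferent mediator may now punish a predecessor, and this restores closedness.

\begin{theorem}\label{th:unrefined}
In every problem, $V^*$ is well defined, attained, and upper semicontinuous. Conversely, let $|\Omega|\ge3$, $n\ge2$, and let $P$ be a nonempty compact set of full-support priors. Every bounded upper semicontinuous function on $P$ is the restriction of $V^*$ for some continuous problem with $n$ mediators.
\end{theorem}

The first part follows the backward-induction approach to continuous games of perfect information; see Harris~\cite{Har}. The second part uses our construction. Both are proved in Appendix~\ref{app:tie}. So two mediators destroy the shape of a concavification under either solution concept, while the growth of complexity with $n$ is specific to the refined one.

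Several questions remain. What are the value functions for two states? Our proof uses the fact that the weights of three posteriors are determined by their mean, which fails on a line. Does a similar hierarchy hold for the $\varepsilon$-equilibria of~\cite{ABS} with a fixed $\varepsilon>0$? And which economically natural conditions on utilities make $\M_1$ closed?

\appendix

\section{Equilibria and the Upper Bound}\label{app:basic}

We first redo the backward induction of~\cite{ABS}, keeping track of which maxima must exist. Say that \emph{mediators have best replies at $p$} if, for every $i$ and every $\mu$ with mean $p$, the payoff $\E_\nu[v_i]$ attains a maximum on $\{\nu\in\M_{i+1}:\nu\preceq\mu\}$.

\begin{lemma}\label{lm:eq}
The outcome of every equilibrium at $p$ maximizes $\E_\mu[v_S]$ over $\M_1(p)$. If mediators have best replies at $p$, then for every such maximizer there is an equilibrium in which the sender induces it and no mediator garbles on the path.
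\end{lemma}

\begin{proof}
Consider strategies of $M_i,\ldots,M_n$ that meet the equilibrium requirements. We claim that, whenever $M_i$'s belief has distribution $\mu$, the outcome belongs to $\M_i$, and that it equals $\mu$ if $\mu\in\M_i$. For $i=n+1$, the receiver, this is trivial.

Assume the claim for $i+1$. Then the outcomes that $M_i$ can bring about are exactly the $\nu\in\M_{i+1}$ with $\nu\preceq\mu$. A best reply leads to a maximizer of her payoff over this set, and every maximizer belongs to $\M_i$ by transitivity of $\preceq$. If $\mu\in\M_i$, forwarding is a best reply, so she forwards and the outcome is $\mu$. This proves the claim, and it follows that the sender chooses among exactly the outcomes in $\M_1(p)$.

If mediators have best replies, the same induction constructs their strategies: forward if this is a best reply, and otherwise induce a maximizer.
\end{proof}

\begin{lemma}\label{lm:closed}
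If $\mu_m\to\mu$ and $\nu\preceq\mu$, there are $\nu_m\preceq\mu_m$ with $\nu_m\to\nu$. Consequently, $\M_n$ is closed.
\end{lemma}

\begin{proof}
Take random beliefs $q\sim\mu$ and $q'\sim\nu$ with $\E[q\mid q']=q'$. Enlarge the probability space to carry $q_m\sim\mu_m$ with $\E|q_m-q|\to0$. The law $\nu_m$ of $\E[q_m\mid q']$ is as required. If all $\mu_m$ are in $\M_n$, the inequality $\E_{\mu_m}[v_n]\ge\E_{\nu_m}[v_n]$ passes to the limit.
\end{proof}

\begin{lemma}\label{lm:upper}
In every problem with $n\ge2$ mediators, $\M_1$ is $\bP^1_{n-2}$ and $V$ is upper $\bS^1_{n-1}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rec}, $\M_i$ is obtained from $\M_{i+1}$ by removing the projection to the first coordinate of
$$\big\{(\mu,\nu):\ \nu\in\M_{i+1},\ \nu\preceq\mu,\ \E_\nu[v_i]>\E_\mu[v_i]\big\}.$$
For $i=n-1$ this set is $\sigma$-compact by Lemma~\ref{lm:closed}. Its projection is $\sigma$-compact too, so $\M_{n-1}$ is $G_\delta$. In general, if $\M_{i+1}$ is $\bP^1_m$, the projection is $\bS^1_{m+1}$ and $\M_i$ is $\bP^1_{m+1}$. Hence $\M_1$ is $\bP^1_{n-2}$. Finally, $\{V>c\}$ is the image under the mean map of the intersection of $\M_1$ with the Borel set $\{\mu:\E_\mu[v_S]>c\}$.
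\end{proof}

\section{Nested Simplices}\label{app:geo}

Let $d=|\Omega|\ge3$ and index the states cyclically modulo $d$. Balls, interiors, and boundaries are taken in the hyperplane $H=\{q\in\R^d:\sum_jq_j=1\}$, with the Euclidean norm $|\cdot|$. A tuple $z=(z_1,\ldots,z_k)\in\Can^k$ has \emph{level} $k$ and is a \emph{child} of $z^-=(z_1,\ldots,z_{k-1})$.

\begin{lemma}\label{lm:geo}
Let $P$ be a nonempty compact subset of the interior of $\Delta$. There are an open convex set $N$ with $P\subset N\subset\Delta$ and, for $1\le k\le n$ and $1\le j\le d$, open balls $B_{k,j},O_{k,j}$ and continuous injections $x_j\colon\Can^k\to B_{k,j}\cap\Delta$, with the following properties. The closures of $N$ and of all the balls are pairwise disjoint. The points $x_1(z),\ldots,x_d(z)$ are the vertices of a simplex $T_z$ that contains $P$ in its interior. Moreover, writing $U_k$ for the compact set $\bigcup_{z\in\Can^k}T_z$:
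\begin{enumerate}
\item[(a)] For $z\in\Can^k$ and $z'\in\Can^{k+1}$, we have $T_{z'}\subset T_z$ if and only if $z'$ is a child of $z$.
\item[(b)] $U_k$ does not meet the closures of $B_{l,j}$ and $O_{l,j}$ for $l<k$.
\item[(c)] If $z^1,\ldots,z^d\in\Can^k$ are not all equal, then for some $j$ the segment from $x_j(z^j)$ to $x_{j+1}(z^{j+1})$ meets $O_{k,j}\setminus U_k$.
\item[(d)] There is $\eta_0\in(0,1]$ such that, for all $k$ and $j$, every distribution on $\Delta$ with mean in $P$ puts mass at least $\eta_0$ outside $\bigcup_{i\ne j}B_{k,i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: tilting the facets.} Put $\ell_j(q)=q_{j+1}-q_{j+2}$ and, for $t\in\R^d$,
$$T(t)=\{q\in H:\ q_j+t_j\ell_j(q)\ge0\text{ for all }j\}.$$
Then $T(0)=\Delta$, with vertices $e_1,\ldots,e_d$. For small $t$, the set $T(t)$ is a simplex. Its $i$th vertex $\xi_i(t)$ satisfies the constraints $j\ne i$ with equality. It is a rational function of $t$, and
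\begin{equation}\label{eq:vertex}
\xi_i(t)=e_i-t_{i-1}(e_{i-1}-e_i)+t_{i-2}(e_{i-2}-e_i)+O(|t|^2).
\end{equation}

\emph{Step 2: fitting one simplex into another.} Choose a column-stochastic matrix $A$ with $A_{13}=A_{34}=0$ and all other entries positive (for $d=3$, the index $4$ means $1$). Take it so close to the identity that it is invertible, its diagonal entries exceed $1/2$, and $P$ lies in the interior of $A^{n+1}\Delta$. Let $N$ be this interior.

The following equations in $(t,s)\in\R^d\times\R^d$ put two vertices of $AT(t)$ on two facets of $T(s)$:
\begin{equation}\label{eq:contact}
\big(A\xi_3(t)\big)_1+s_1\ell_1\big(A\xi_3(t)\big)=0,\qquad
\big(A\xi_4(t)\big)_3+s_3\ell_3\big(A\xi_4(t)\big)=0.
\end{equation}
They hold at the origin. By~\eqref{eq:vertex}, their linear parts in $t$ at the origin are $A_{11}t_1-A_{12}t_2$ and $A_{32}t_2-A_{33}t_3$. Set $t_j=\tau$ for all $j\notin\{1,3\}$ and solve for $t_1,t_3$ by the implicit function theorem. We get a smooth solution $t=\Theta(\tau,s)$ with $\Theta(0,0)=0$. On a convex neighborhood of the origin, $\Theta$ is Lipschitz and $\partial\Theta_j/\partial\tau\ge c>0$ for every $j$.

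For small $(\tau,s)$ and $t=\Theta(\tau,s)$, we have $AT(t)\subset T(s)$. Indeed, at the vertex $A\xi_i(t)$, the left side of the $j$th constraint of $T(s)$ is close to $A_{ji}$. It is therefore positive, except in the two cases~\eqref{eq:contact}, where it is zero. Also $\ell_1(Ae_3)<0<\ell_3(Ae_4)$, and these signs persist for small $t$. Comparison with~\eqref{eq:contact} gives
\begin{equation}\label{eq:pin}
AT\big(\Theta(\tau,s)\big)\subset T(s')\quad\Longrightarrow\quad s_1'\le s_1\ \text{ and }\ s_3'\ge s_3.
\end{equation}

\emph{Step 3: coding the tuples.} Let $b=2^{n+1}$ and, for $z\in\Can^k$,
$$\kappa(z)=\sum_{m\ge1}b^{-m}\sum_{l=1}^k2^{l-1}z_l(m)\in[0,1].$$
For $z\ne z'$, let $\rho(z,z')=b^{-m}$, where $m$ is the first position at which some $z_l$ and $z_l'$ differ. This metric induces the product topology. The base-$b$ digits of $\kappa$ are smaller than $b/2$, so $\rho(z,z')/2\le|\kappa(z)-\kappa(z')|\le b\,\rho(z,z')$.

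For a small $\varepsilon>0$, assign $t=0$ to the empty tuple and define, for $z\in\Can^k$,
$$t(z)=\Theta\big(\varepsilon^{n+1-k}\kappa(z),\,t(z^-)\big),\qquad T_z=A^kT\big(t(z)\big),\qquad x_j(z)=A^k\xi_j\big(t(z)\big).$$
The map $z\mapsto z^-$ does not increase $\rho$. By induction, both the size of $t$ on $\Can^k$ and its Lipschitz constant are $O(\varepsilon^{n+1-k})$. Hence, for small $\varepsilon$, the inequality $\kappa(z)>\kappa(z')$ implies
\begin{equation}\label{eq:mono}
t_j(z)-t_j(z')\ge\big(c/2-O(\varepsilon)\big)\,\varepsilon^{n+1-k}\rho(z,z')>0\qquad\text{for every }j.
\end{equation}

By Step 2, each simplex lies in its parent, and so in $\Delta$. By~\eqref{eq:mono}, two different tuples of the same level have parameters that are strictly ordered in the same direction in all coordinates. Together with~\eqref{eq:pin}, this proves (a). The map $x_j$ is injective, since $q=\xi_j(t)$ determines $t_{j-1}=-q_{j-1}/\ell_{j-1}(q)$ and $t_{j-1}(z)$ determines $z$.

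\emph{Step 4: the balls.} Center $B_{k,j}$ at $A^ke_j$ and $O_{k,j}$ at $A^k(e_j+e_{j+1})/2$. The simplex $A\Delta$ meets the boundary of $\Delta$ only at $Ae_3$ and $Ae_4$, whose largest coordinates lie strictly between $1/2$ and $1$. So the centers with first index $k$ belong to $A^k\Delta\setminus A^{k+1}\Delta$, and all the centers are distinct.

Choose $\gamma>0$ such that $(A^{-k}p)_j\ge2\gamma$ for all $p\in P$, $k\le n$, and $j$. Take the radii so small that the closed balls are pairwise disjoint, those with first index $k$ miss $A^{k+1}\Delta$, and $(A^{-k}q)_j\le\gamma$ on $B_{k,i}$ for $i\ne j$. Let $\Gamma$ bound all the numbers $(A^{-k}q)_j$ on $\Delta$. If a distribution with mean in $P$ puts mass $\eta$ outside $\bigcup_{i\ne j}B_{k,i}$, then $2\gamma\le\gamma+\Gamma\eta$. This proves (d).

The balls do not depend on $\varepsilon$, and $x_j(z)\to A^ke_j$ uniformly on $\Can^k$ as $\varepsilon\to0$. So for small $\varepsilon$ we have $x_j(z)\in B_{k,j}$, the set $P$ is interior to every $T_z$, and (b) holds.

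\emph{Step 5: mismatched vertices.} Under the hypothesis of (c), there is $j$ with $\kappa(z^j)>\kappa(z^{j+1})$, because the indices are cyclic. Write $t=t(z^j)$, $t'=t(z^{j+1})$, $q=\xi_j(t)$, and $q'=\xi_{j+1}(t')$. Then $\ell_{j-1}(q)$ is close to $1$ and $\ell_{j-1}(q')$ is close to $-1$. So $\ell_{j-1}(y)=0$ at a point $y=\alpha q+(1-\alpha)q'$ with $\alpha$ close to $1/2$. Both $q$ and $q'$ lie on facet $j-1$ of their own simplices, and therefore
$$y_{j-1}=-\alpha\,\ell_{j-1}(q)\,(t_{j-1}-t'_{j-1})<0$$
by~\eqref{eq:mono}. Thus $y$ violates constraint $j-1$ of $T(s)$ for every $s$, and $A^ky\notin U_k$. As $\varepsilon\to0$, the point $A^ky$ tends uniformly to the center of $O_{k,j}$. This proves (c).
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We prove a more flexible statement, which also yields Example~\ref{ex:none} and Theorem~\ref{th:four}(a).

\begin{theorem}\label{th:general}
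Let $|\Omega|\ge3$ and $n\ge2$, and let $P$ be a nonempty compact set of full-support priors. Let $\pi\colon\Can\to P$ and $\theta\colon\Can\to[0,1]$ be continuous, and let $Y\subset\Can$ be $\bP^1_{n-2}$. There is a continuous problem with $n$ mediators such that, at every $p\in P$, mediators have best replies and
$$\big\{\E_\mu[v_S]:\mu\in\M_1(p)\big\}=\{0\}\cup\{\theta(z):z\in Y,\ \pi(z)=p\}.$$
Each of these payoffs is achieved by a member of $\M_1(p)$ supported on at most $|\Omega|$ points.
\end{theorem}

We encode $Y$ and define the utilities, and then prove four lemmas. Lemma~\ref{lm:last} describes what the last mediator forwards, and Lemma~\ref{lm:pay} computes the other mediators' payoffs from it. Lemma~\ref{lm:survive} runs the recursion. Lemma~\ref{lm:br} supplies best replies off the equilibrium path.

\subsection{The construction}

\paragraph{Encoding $Y$.} Put $Y_1=Y$. Unwinding the definition in Section~\ref{sec:proj} gives sets $Y_k\subset\Can^k$ of class $\bP^1_{n-1-k}$ for $k\le n-1$, such that
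\begin{equation}\label{eq:Y}
Y_k=\{z\in\Can^k:\ z\text{ has no child in }Y_{k+1}\}
\end{equation}
for $k\le n-2$. The set $Y_{n-1}$ is $G_\delta$, so its complement is a union of closed sets $D_1,D_2,\ldots$. Let $Z_k=\Can^k$ for $k<n$, and let
$$Z_n=\{z\in\Can^n:\ z^-\in D_m\text{ whenever }z_n(m)=1\},$$
a closed set. Define the \emph{bonus} $\beta(z)=\sum_m2^{-m}z_n(m)$ on level $n$, and $\beta(z)=1$ on the other levels. Put $Y_n=\{z\in Z_n:\beta(z)>0\}$. Then~\eqref{eq:Y} holds for $k=n-1$ as well.

Take the objects of Lemma~\ref{lm:geo}. Let $K_k$ be the compact set of all vertices of the simplices $T_z$ with $z\in Z_k$. Put
$$h_k=n+1-k,\qquad X=\Delta\setminus\Big(N\cup\bigcup_{k,j}B_{k,j}\Big).$$
The set $X$ is closed. For a tuple $z$, write $\pi(z)=\pi(z_1)$, and let $\mu_z$ be the unique distribution on the vertices of $T_z$ with mean $\pi(z)$. It charges every vertex.

\paragraph{The last mediator.} Attach to the balls the functions
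$$h_k-\dist(q,K_k\cup\partial B_{k,j})\quad\text{for }B_{k,j},\qquad h_k+\min\{1,\dist(q,U_k)\}\quad\text{for }O_{k,j}.$$
Choose pairwise disjoint open neighborhoods of the closed balls that miss $N$, such that those with first index $l$ miss $U_k$ for all $k>l$. This is possible by Lemma~\ref{lm:geo}(b). Let $v_n$ equal the attached function on each closed ball, and $-|q|^2$ outside the neighborhoods. On the rest of each neighborhood, let it be a convex combination of these two functions, weighted by a continuous cutoff. Since $h_l+1\le h_k$ for $l>k$,
\begin{equation}\label{eq:roof}
v_n\le h_k\text{ on }U_k,\qquad v_n=h_k\text{ on }K_k.
\end{equation}

\paragraph{The other mediators.} For $i<n$ and $z\in\Can^k$, put
$$a_i(z)=\begin{cases}h_i+\beta(z),&k=i+1,\\ h_k,&k\ne i+1,\end{cases}
\qquad\qquad \Lambda_z(q)=|q|^2-|q-\pi(z)|^2.$$
The function $\Lambda_z$ is affine; it is the expected quadratic score of the forecast $\pi(z)$. By the Tietze theorem, there is a continuous $\tilde v_i\colon\Delta\to[-2,n+2]$ that equals $h_i+|q|^2$ on the closure of $N$ and equals $a_i(z)+\Lambda_z(q)$ at every vertex $q$ of every $T_z$. These prescriptions are consistent and continuous because the maps $x_j$ are continuous injections of compact sets into disjoint balls.

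Fix a continuous $\chi\colon\Delta\to[0,1]$ that equals $1$ on $P$ and at all vertices, and equals $0$ on $X$. With one constant $J>(n+2)/\eta_0$ for all $i$, set
$$v_i=\chi\tilde v_i-(1-\chi)J.$$
Note that $J>4$, so $v_i\le\tilde v_i$.

\paragraph{The sender.} Let $v_S$ be a continuous function that equals $\theta(z)$ at the vertices of $T_z$ for $z\in\Can$ and vanishes outside $\bigcup_jB_{1,j}$.

\subsection{What the mediators forward}

A distribution $\mu$ has \emph{type} $z\in Z_k$, and \emph{level} $k$, if $\supp\mu\setminus X$ is exactly the set of vertices of $T_z$. Such a distribution may also put mass on $X$.

\begin{lemma}\label{lm:last}
For every $k$ and $z\in Z_k$, we have $\mu_z\in\M_n$. If $\mu\in\M_n$ has mean in $P$, then $\mu$ has a type, or $\mu(X)\ge\eta_0$, or $\supp\mu\setminus X$ is a single point of $N$.
\end{lemma}

\begin{proof}
A garbling of $\mu_z$ is supported in $T_z$, so the first claim follows from~\eqref{eq:roof}.

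Let $\mu\in\M_n$ have mean in $P$. For $q,q'\in\supp\mu$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:chord}
v_n\big(\alpha q+(1-\alpha)q'\big)\le\alpha v_n(q)+(1-\alpha)v_n(q').
\end{equation}
Otherwise $M_n$ would gain by pooling small masses near $q$ and $q'$ in the ratio $\alpha:(1-\alpha)$; see \cite[Lemma~C.5]{ABS}. We have $v_n\le h_k$ on $B_{k,j}$, with equality on its boundary. Applying~\eqref{eq:chord} where a segment crosses this boundary gives:
\begin{enumerate}
\item[$(*)$] If $q,q'\in\supp\mu$, $q\in B_{k,j}$, $q'\notin\overline{B_{k,j}}$, and $v_n(q')\le h_k$, then $v_n(q)=v_n(q')=h_k$.
\end{enumerate}

Suppose that the support meets no ball $B_{k,j}$. Since $v_n$ is strictly concave on the convex set $N$, inequality~\eqref{eq:chord} allows at most one support point in $N$. So one of the last two alternatives holds.

Otherwise, let $k$ be the least index such that the support meets some $B_{k,j}$. On $N$ and on the balls $B_{l,i}$ with $l>k$ we have $v_n<h_k$, so the support misses them by $(*)$. If it also misses one of $B_{k,1},\ldots,B_{k,d}$, then $\mu(X)\ge\eta_0$ by Lemma~\ref{lm:geo}(d).

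If the support meets all $d$ of these balls, then by $(*)$ its points in them have $v_n=h_k$ and hence lie in $K_k$. Select any support point $x_j(z^j)$ from each ball. If the $z^j$ were not all equal, Lemma~\ref{lm:geo}(c) would give a point with $v_n>h_k$ between two selected points, contrary to~\eqref{eq:chord}. The selection was arbitrary, so $\mu$ has a type.
\end{proof}

For $i<n$ and $\mu$ with mean $p\in P$, define the normalized payoff $W_i(\mu)=\E_\mu[v_i]-|p|^2$. Silence gives $W_i(\delta_p)=h_i$.

\begin{lemma}\label{lm:pay}
Let $i<n$, $p\in P$, and $\mu\in\M_n(p)$. If $\mu$ has type $z$, then $W_i(\mu)\le a_i(z)$, with equality if and only if $\mu=\mu_z$. If $\mu$ has no type and $\mu\ne\delta_p$, then $W_i(\mu)<h_i$.
\end{lemma}

\begin{proof}
Let $\mu$ have type $z$. The utility $v_i$ equals the affine function $a_i(z)+\Lambda_z$ at the vertices of $T_z$ and is strictly below it on $X$. Hence
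$$W_i(\mu)\le a_i(z)-|p-\pi(z)|^2,$$
with equality exactly when $\mu(X)=0$. This proves the first claim.

Let $\mu\ne\delta_p$ have no type, and put $\eta=\mu(X)$. If $\eta\ge\eta_0$, then $W_i(\mu)\le n+2-J\eta_0<0$. Otherwise, by Lemma~\ref{lm:last}, $\mu$ has an atom of mass $1-\eta$ at some $q\in N$, and $\eta>0$. Then $|q-p|\le2\eta$, so $|q|^2\le|p|^2+4\eta$. It follows that $W_i(\mu)\le h_i+4\eta-J\eta<h_i$.
\end{proof}

\begin{lemma}\label{lm:survive}
For $1\le i\le n$, the set $\M_i$ contains $\mu_z$ for every $z$ of level less than $i$. For $i<n$, the members of $\M_i$ that have mean in $P$ and level $i$ are exactly the $\mu_z$ with $z\in Y_i$.
\end{lemma}

\begin{proof}
We use backward induction. Lemma~\ref{lm:last} covers $i=n$, so let $i<n$. Note that if $z$ has level $k$ and a garbling of $\mu_z$ has a type, then its level is at least $k$, by Lemma~\ref{lm:geo}(b).

Let $z$ have level $k<i$. By induction $\mu_z\in\M_{i+1}$, and $W_i(\mu_z)=h_k$. By Lemma~\ref{lm:pay}, every garbling of $\mu_z$ in $\M_n$ has $W_i\le\max\{h_k,h_i+1\}=h_k$. Thus $\mu_z\in\M_i$.

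Now let $z$ have level $i$. If $\mu\in\M_i$ has mean in $P$ and type $z$, comparison with silence gives $W_i(\mu)\ge h_i=a_i(z)$. So $\mu=\mu_z$ by Lemma~\ref{lm:pay}. We know by induction that $\mu_z\in\M_{i+1}$. In view of~\eqref{eq:Y}, it remains to show that $z$ has a child in $Y_{i+1}$ if and only if there is $\nu\in\M_{i+1}$ with $\nu\preceq\mu_z$ and $W_i(\nu)>h_i$.

Suppose that such a $\nu$ exists. By Lemma~\ref{lm:pay}, it has a type $z'$ with $a_i(z')>h_i$. The level of $z'$ is at least $i$, so it must be $i+1$, and $\beta(z')>0$. The vertices of $T_{z'}$ lie in $T_z$, so $z'$ is a child of $z$ by Lemma~\ref{lm:geo}(a). Finally, $z'\in Y_{i+1}$: this holds by definition if $i+1=n$ and by induction otherwise.

Conversely, let $z'\in Y_{i+1}$ be a child of $z$. Then $\mu_{z'}\in\M_{i+1}$, by Lemma~\ref{lm:last} if $i+1=n$ and by induction otherwise. It is supported in $T_z$ and has mean $\pi(z)$. Splitting each of its atoms among the vertices of $T_z$ therefore produces $\mu_z$, so $\mu_{z'}\preceq\mu_z$. Moreover, $W_i(\mu_{z'})=h_i+\beta(z')>h_i$.
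\end{proof}

\begin{lemma}\label{lm:br}
Mediators have best replies at every $p\in P$.
\end{lemma}

\begin{proof}
Fix $\mu$ with mean $p$ and put $\mathcal F=\{\nu\in\M_{i+1}:\nu\preceq\mu\}$. This set contains $\delta_p$. For $i\ge n-1$ it is compact by Lemma~\ref{lm:closed}, so assume $i\le n-2$.

By Lemma~\ref{lm:pay}, a member of $\mathcal F$ with $W_i>h_i$ has level $i+1$ or level less than $i$. By Lemma~\ref{lm:survive}, all members of level $i+1$ have $W_i=h_i+1$. So it suffices to show that, if some member of level less than $i$ has $W_i>h_i$, then $W_i$ attains a maximum on the members of level less than $i$.

Put $X'=X\cup K_1\cup\ldots\cup K_{i-1}$ and
$$\mathcal G=\{\nu\in\M_n:\ \nu\preceq\mu,\ \nu(X')=1,\ W_i(\nu)\ge h_i\}.$$
This set is nonempty and compact. By Lemma~\ref{lm:pay} and since $p\notin X'$, it consists exactly of the garblings of $\mu$ in $\M_n$ that have level less than $i$ and $W_i\ge h_i$. Let $\nu^*$ maximize $W_i$ on $\mathcal G$. We only need to show that $\nu^*\in\M_{i+1}$.

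Let $i<l<n$. The utilities $v_l$ and $v_i$ agree on $X'$, so $W_l(\nu^*)=W_i(\nu^*)\ge h_i$. Consider any $\nu\in\M_n$ with $\nu\preceq\nu^*$. If $\nu$ has level less than $i$, then $W_l(\nu)=W_i(\nu)\le W_i(\nu^*)$. In all other cases, Lemma~\ref{lm:pay} gives $W_l(\nu)\le\max\{h_i,h_l+1\}=h_i$. So $M_l$ prefers no such $\nu$ to $\nu^*$. Applying~\eqref{eq:rec} for $l=n-1,\ldots,i+1$ gives $\nu^*\in\M_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Fix $p\in P$. Best replies exist by Lemma~\ref{lm:br}. By Lemma~\ref{lm:pay}, every member of $\M_1(p)$ other than silence has a type. Silence and the distributions of level at least $2$ put no mass on the balls $B_{1,j}$, so they give the sender $0$. By Lemma~\ref{lm:survive}, the members of level $1$ are the $\mu_z$ with $z\in Y$ and $\pi(z)=p$. Each has $|\Omega|$ atoms and gives the sender $\theta(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
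Lemma~\ref{lm:eq} gives (iii)$\Rightarrow$(ii), and Lemma~\ref{lm:upper} gives (ii)$\Rightarrow$(i). Assume (i). After an increasing affine change of the sender's utility, we may suppose that $F$ takes values in $[0,1]$. The set
$$G=\{(p,r)\in P\times[0,1]:r\le F(p)\}=\bigcap_{c\in\mathbb Q}\{(p,r)\in P\times[0,1]:\ r\le c\ \text{ or }\ F(p)>c\}$$
is $\bS^1_{n-1}$. So it is the projection of a $\bP^1_{n-2}$ set $G'\subset P\times[0,1]\times\Can$. Take a continuous surjection from $\Can$ onto $P\times[0,1]\times\Can$. Let $\pi$ and $\theta$ be its first two components, and let $Y$ be the preimage of $G'$. Then $Y$ is $\bP^1_{n-2}$, and $\{\theta(z):z\in Y,\ \pi(z)=p\}=[0,F(p)]$ for every $p\in P$. Theorem~\ref{th:general} and Lemma~\ref{lm:eq} now give (iii).
\end{proof}

\section{Proof of Theorem~\ref{th:four}}\label{app:four}

We use two classical results \cite[Chapter~25]{Jec}. By G\"odel's theorem, the constructible members of $\Can$ form a $\Sigma^1_2$ set defined without parameters. By Shoenfield's theorem, a $\Sigma^1_2$ statement about a real has the same truth value in every forcing extension.

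\begin{proof}[Proof of (a)]
Apply Theorem~\ref{th:general} with three states, $n=4$, and $\theta\equiv1$. Let $P$ consist of the uniform prior, and let $Y$ be the set of nonconstructible members of $\Can$. The sender's payoffs on $\M_1(p)$ form the set $\{0\}$ if $Y$ is empty and $\{0,1\}$ otherwise. Lemma~\ref{lm:eq} gives the statement about equilibria.

It remains to make the utilities computable. By the normal form for $\Pi^1_2$ sets without parameters, the complements of $D_1,D_2,\ldots$ can be taken to be uniformly computably enumerable unions of cylinders. The complement of $Z_4$ is then such a union too.

Choose $A$, the radii, $\varepsilon$, and $J$ rational, and choose the cutoffs piecewise linear with rational data. The smallness conditions on these choices can be imposed for all parameters $t$ in a small rational cube. They then follow from finitely many true first-order statements about the real field, which are provable in ZFC by Tarski's theorem. The map $\Theta$ is algebraic over the rationals, so the maps $x_j$ on $\Can^k$ are computable. Hence the distances to the sets $U_k$ and to $K_1,K_2,K_3$ are computable.

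The distance to $K_4$ need not be computable, but the proof uses only that it is continuous, nonnegative, and zero exactly on $K_4$. The complement of $K_4$ is a computably enumerable union of rational balls, since $K_4$ is a finite union of computable images of the effectively compact set $Z_4$. Replace the distance by a sum of tent functions on these balls with heights $2^{-m}$.

Finally, $\Lambda_z\equiv1/3$ on $\Delta$, so the values prescribed for $v_S$ and $\tilde v_i$ at vertices are constant within each ball, except for the bonus on level $4$. That bonus has the computable extension
$$\sum_m2^{-m}\frac{f_{m,0}}{f_{m,0}+f_{m,1}},$$
where $f_{m,a}$ is the distance to the set of vertices of all $T_z$ with $z\in\Can^4$ and $z_4(m)=a$. Joining these pieces with the cutoffs gives computable extensions in place of those from the Tietze theorem.
\end{proof}

\begin{proof}[Proof of (b)]
Adding mediators with constant utility, we may assume $n=3$. Let a real $r$ code the prior and the utilities. By \cite[Lemma~C.5]{ABS}, a distribution $\mu$ belongs to $\M_3$ if and only if every distribution $\tau$ on $\supp\mu$ satisfies $\E_\tau[v_3]\ge v_3(\E_\tau[q])$. By continuity, this fails exactly when there are finitely many rational open balls of positive $\mu$-measure, rational convex weights $\alpha_a$, and a rational $\delta>0$ such that
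$$\sum_a\alpha_av_3(q_a)+\delta\le v_3\Big(\sum_a\alpha_aq_a\Big)$$
for all rational beliefs $q_a$ in the respective balls. Thus $\M_3$ is closed with a code that is arithmetical in $r$. Projections along compact spaces preserve effective closedness, so the proof of Lemma~\ref{lm:upper} shows that membership in $\M_2$ is arithmetical in $r$.

For rational $c$, the statement $V(p)>c$ says that there is $\mu\in\M_2(p)$ with $\E_\mu[v_S]>c$ such that every $\nu\in\M_2$ with $\nu\preceq\mu$ has $\E_\nu[v_1]\le\E_\mu[v_1]$. This is a $\Sigma^1_2$ statement about $r$, and Shoenfield's theorem applies.
\end{proof}

\section{Proof of Theorem~\ref{th:unrefined}}\label{app:tie}

\begin{proof}
Consider a subgame that starts with $M_i$, whose belief has distribution $\mu$. Let $\mathcal E_i(\mu)$ be the set of its subgame perfect outcomes. We show by backward induction that this set depends only on $\mu$, is nonempty, and has a closed graph. This is clear for $\mathcal E_{n+1}(\mu)=\{\mu\}$. Given the claim for $i+1$, put
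$$\psi(\mu)=\sup_{\mu'\preceq\mu}\ \min_{\nu\in\mathcal E_{i+1}(\mu')}\E_\nu[v_i].$$
The minimum is lower semicontinuous in $\mu'$, so $\psi$ is lower semicontinuous by Lemma~\ref{lm:closed}. A continuation equilibrium can be chosen separately after each policy of $M_i$, and deviations can be met with the one that is worst for her. Hence
$$\mathcal E_i(\mu)=\Big\{\nu\in\bigcup_{\mu'\preceq\mu}\mathcal E_{i+1}(\mu'):\ \E_\nu[v_i]\ge\psi(\mu)\Big\}.$$
This correspondence has a closed graph. It is nonempty because it contains any maximizer of $\E_\nu[v_i]$ on the compact union.

It follows that $V^*(p)$ is the maximum of $\E_\nu[v_S]$ over all $\mu$ with mean $p$ and all $\nu\in\mathcal E_1(\mu)$. By compactness, the maximum is attained and is upper semicontinuous in $p$.

For the converse, normalize the given function $F$ to take values in $[0,1]$. The set $G=\{(p,r)\in P\times[0,1]:r\le F(p)\}$ is compact, so it is the image of a continuous map $(\pi,\theta)$ on $\Can$. Use the construction of Appendix~\ref{app:main} with two mediators and $Y=\Can$. The refined equilibrium given by Theorem~\ref{th:general} and Lemma~\ref{lm:eq} shows that $V^*\ge F$ on $P$.

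In any subgame perfect equilibrium at $p\in P$, the outcome belongs to $\M_2$, since it is a best reply of the last mediator. It also gives the first mediator at least her payoff from silence. By Lemma~\ref{lm:pay}, the outcome is silence, or has level $2$, or equals $\mu_z$ for some $z\in\Can$ with $\pi(z)=p$. The sender gets $0$ in the first two cases and $\theta(z)\le F(p)$ in the third. So $V^*=F$ on $P$. For $n>2$, put $n-2$ mediators with constant utility at the front of the chain; both bounds hold by the same arguments.
\end{proof}

\end{document}
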